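# Sharp Estimates of the Approximation Error for Vector-Valued Functions: Kernel Units with Shared Parameters

Claude

*Autonomous unpublished manuscript*

Uniform approximation of a function with $k$ components by signed averages of $n$ kernel units is studied, when all components share the parameters of the units. Gnecco and Sanguineti bounded the error in terms of a Rademacher complexity and $\sqrt{\ln k}$. It is shown that the dependence on $k$ can always be removed and that, for kernels of finite VC dimension, the rate $n^{-1/2}$ can be improved by a power of $n$, uniformly in $k$. For radial kernels of bounded variation in $\mathbb R^d$, $d\ge2$, the worst-case error is determined for all $n$ and $k$, up to factors depending only on $d$. Its order is $n^{-1/2}\min\{(k/n)^{1/(2d)},\,n^{-1/(d(d+1))}\}$. A consequence for $N$-stage optimization is described.

## 1. Introduction

A function with a representation $f(x)=\int K(x,t)\lambda(t)\,dt$ can be approximated by a signed average of $n$ units $K(\cdot,t_i)$ with adjustable parameters $t_i$, which we call *nodes*. Barron [1] and Girosi [2] estimated the sup-norm error of this variable-basis scheme by drawing the nodes at random and applying a uniform law of large numbers. Gnecco and Sanguineti [3] refined these estimates by means of the Rademacher complexity $\mathcal R_n$. In [4] they treated $k$ components whose densities have a common majorant $\lambda$. They proved that common nodes give an error of order $\|\lambda\|_1\max\{\mathcal R_n+\tau,\tau\sqrt{\ln k}\}/\sqrt n$, where $\tau$ bounds the kernel.

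For scalar functions, discrepancy theory provides better nodes than independent sampling [5, 6]. For Heaviside networks it leads to the rate $n^{-1/2-1/(2d)}$ (see [7, 8]), and Siegel [9] obtained the corresponding rates for powers of the rectifier. These nodes are adapted to a single target. For networks with many outputs, bounds of Monte Carlo type that do not depend on the output dimension are known in mean square [10] and, for Hilbert-valued outputs, uniformly [11]. Joint and separate coding of the outputs are compared in [12]. To our knowledge, the optimal error of the scheme of [4] has not been determined.

When $k$ is unrestricted, the problem is related to approximation of zonoids by zonotopes, for which sharp results are available [9, 13–15]. Those results depend on the dimension of the ambient space, which here is infinite.

We prove three results on the scheme of [4], keeping its equal weights and its coefficients $\pm1$.

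(i) For every bounded kernel, the error is at most $4\|\lambda\|_1\mathcal R_n/\sqrt n$, whatever the number of components (Theorem 4.3).

(ii) For kernels with polynomial covering numbers, and for kernels of finite VC dimension, one set of nodes serves all admissible components with an error smaller than $n^{-1/2}$ by a power of $n$ (Theorem 4.6 and Corollary 4.7).

(iii) For the radial kernels of bounded variation considered in [4], with $d\ge2$, the worst-case error has exactly the order

$$\Phi_d(n,k)\triangleq n^{-\frac12-\frac1{2d}}\Big(\min\big\{k,\;n^{\frac{d-1}{d+1}}\big\}\Big)^{\frac1{2d}} \tag{1.1}$$

(Corollary 4.8 and Theorem 5.1). Thus the error grows as a power of $k$ until $k=n^{(d-1)/(d+1)}$, and then stays at $n^{-1/2-1/(d(d+1))}$.

Result (i) and the upper bound for small $k$ follow from standard tools. The main contributions are the exponent for unrestricted $k$ and the lower bound over the whole range of $k$. The former combines the low-crossing pairings of Chazelle and Welzl [16], used for discrepancy in [5], with a sup-norm entropy estimate of the kind proved by Rudelson and Vershynin [17]. The latter uses a volume argument in the spirit of Lovász, Spencer, and Vesztergombi [18].

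Section 2 fixes the notation and Section 3 collects estimates for scalar families. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 compares the numbers of nodes needed by the various schemes, and Section 7 deals with policy functions.

## 2. Notations and definitions

Let $X$ and $T$ be Borel subsets of Euclidean spaces, $K:X\times T\to[-\tau,\tau]$ a Borel function, and $\mu$ a probability measure on $T$. The suprema whose expectations we take are then universally measurable. Let $U$ be the set of measurable functions $u:T\to[-1,1]$. For $u\in U$ and $\mathbf t=(t_1,\dots,t_n)\in T^n$, with repetitions allowed, put

$$f_u(x)\triangleq\int_TK(x,t)u(t)\,d\mu(t),\qquad e(u,\mathbf t)\triangleq\min_{c\in\{\pm1\}^n}\sup_{x\in X}\Big|f_u(x)-\frac1n\sum_{i=1}^nc_iK(x,t_i)\Big|.$$

The *errors of simultaneous approximation* are

$$E_{n,k}\triangleq\sup_{u_1,\dots,u_k\in U}\ \inf_{\mathbf t}\ \max_{m\le k}e(u_m,\mathbf t),\qquad E_{n,\infty}\triangleq\inf_{\mathbf t}\ \sup_{u\in U}e(u,\mathbf t).$$

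Clearly $E_{n,k}\le E_{n,\infty}$. The setting of [4] is the case in which $X=T$ is compact, $K$ is continuous, $d\mu=\lambda\,dt/\|\lambda\|_1$, and the components are $f_m=\|\lambda\|_1f_{u_m}$. In that setting all errors below are to be multiplied by $\|\lambda\|_1$.

As in [4], the *Rademacher complexity* is normalized as

$$\mathcal R_n\triangleq\frac1{\sqrt n}\,\mathbb E\sup_{x\in X}\Big|\sum_{i=1}^n\varepsilon_iK(x,t_i)\Big|,$$

where the $t_i$ have law $\mu$, the $\varepsilon_i$ are uniform signs, and all are independent. We use symmetrization, the contraction principle, and Dudley's chaining bound in their usual forms [19].

The *absolutely convex hull* of the kernel is the set of finite sums

$$G\triangleq\Big\{\sum_la_lK(x_l,\cdot):\ x_l\in X,\ \sum_l|a_l|\le1\Big\}.$$

For a family $F$ and a seminorm, $\mathcal N(F,\|\cdot\|,\epsilon)$ is the least number of parts in a partition of $F$ into sets of diameter at most $\epsilon$. Let $p>1$, $q\ge2$, and $A\ge1$. We say that $K$ is *of type $(p,q)$* with constant $A$ if

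$$\mathcal N\big(\{K(x,\cdot)\}_{x\in X},\mathcal L_1(P),\epsilon\tau\big)\le A\epsilon^{-p},\qquad \mathcal N\big(\{K(\cdot,t)\}_{t\in T},\mathcal L_1(P'),\epsilon\tau\big)\le A\epsilon^{-q} \tag{2.1}$$

for all $0<\epsilon\le1$ and all finitely supported probability measures $P$ on $T$ and $P'$ on $X$.

In Sections 3 and 4, $C$ denotes constants depending only on $p,q,A$, unless stated otherwise. In Section 5, constants depend only on $d$.

## 3. Estimates for families of scalar functions

We first recall Haussler's packing lemma (see [20] and [21, Chapter 5]). Suppose that a system of sets has at most $C_0N^p$ traces on every $N$-point set, with $p>1$, and let $\nu$ be a probability measure. Then any subfamily whose pairwise symmetric differences have measure at least $\epsilon\in(0,1]$ has at most $C(C_0,p)\epsilon^{-p}$ members. The version for general $\nu$ follows by sampling from the one for uniform measures on finite sets.

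**Proposition 3.1.** *Let $d\ge2$, $X,T\subseteq\mathbb R^d$, and $\psi=\psi_1-\psi_2$, where $\psi_l$ is nonincreasing and $|\psi_l|\le\tau_l$. Then $K(x,t)=\psi(\|x-t\|)$ is of type $(d,d)$, with $\tau=\tau_1+\tau_2$ and $A$ depending only on $d$.*

*Proof.* Consider the triples $(t,l,a)$ with $t\in T$, $l\in\{1,2\}$, and $|a|\le\tau_l$. Let $\nu$ be the product of $P$ with normalized length on the disjoint union of the two intervals. For $S_x=\{(t,l,a):\psi_l(\|x-t\|)>a\}$ we have

$$\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal L_1(P)}\le2\tau\,\nu(S_x\triangle S_{x'}).$$

Whether a given triple lies in $S_x$ is determined by the sign of a polynomial in $x$ of degree at most two. Any $N$ such polynomials have $O_d(N^d)$ sign patterns [21, Chapter 5]. The packing lemma gives the first inequality in (2.1), and the second follows by symmetry. □

We shall use the following form of the partial coloring theorem of Lovett and Meka. Exact signs and countably many constraints are obtained from their statement by compactness.

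**Theorem 3.2** (see [22]). *Let $y\in[-1,1]^N$, $v_l\in\mathbb R^N$, and $a_l\ge0$ with $\sum_le^{-a_l^2/16}\le N/16$. There is $y'\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $|\langle y'-y,v_l\rangle|\le a_l\|v_l\|_2$ for all $l$.*

The next lemma is a real-valued version of Matoušek's discrepancy bound [6]. We include the proof because the dependence on $B$ is needed.

**Lemma 3.3.** *Let $p>1$, $B\ge1$, and $F\subseteq[-1,1]^N$. Suppose that $\mathcal N(F,\mathcal L_1(P),\epsilon)\le B\epsilon^{-p}$ for $0<\epsilon\le1$ whenever $P$ is uniform on a nonempty set of coordinates. Then for every $y\in[-1,1]^N$ there is $c\in\{\pm1\}^N$ with*

$$\sup_{v\in F}|\langle c-y,v\rangle|\le C_pB^{\frac1{2p}}N^{\frac12-\frac1{2p}}.$$

*Proof.* Let $P$ be uniform on all coordinates. For $j\ge1$, let $F_j$ contain one point from each part of an optimal partition with $\epsilon=4^{-j}$, and put $F_0=\{0\}$. Join each point of $F_j$ to a point of $F_{j-1}$ at $\mathcal L_1(P)$ distance at most $4^{1-j}$. This gives at most $B4^{pj}$ differences of level $j$, each of Euclidean length at most $3\cdot2^{-j}\sqrt N$.

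Put $w_j=48B4^{pj}/N$ and assign to these differences the threshold $a_j=(32\max\{\ln w_j,0\})^{1/2}$. Since

$$\sum_jB4^{pj}e^{-a_j^2/16}=\frac N{48}\sum_j\min\{w_j,w_j^{-1}\}\le\frac N{16},$$

Theorem 3.2 applies. Every point of the dense set $\bigcup_{j\ge1}F_j$ is a sum of differences of distinct levels. Hence

$$\sup_{v\in F}|\langle y'-y,v\rangle|\le3\sqrt N\Big(\frac{48B}N\Big)^{\frac1{2p}}\sum_jw_j^{-\frac1{2p}}a_j\le C_pB^{\frac1{2p}}N^{\frac12-\frac1{2p}}.$$

Repeat the argument on the coordinates not yet equal to $\pm1$. Their number is at least halved each time, so the errors are bounded by a geometric series, because $p>1$. □

From now on we write

$$\beta\triangleq\frac{2p}{p+1}\in(1,2).$$

The following estimate can also be derived from [17]. In the proof, shattering is bounded through discrepancy as in [23], and the counting is the disambiguation argument of Alon, Hanneke, Holzman, and Moran [24].

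**Lemma 3.4.** *Let $K$ be of type $(p,q)$ with $\tau=1$. For $t_1,\dots,t_N\in T$, put $\|g\|_{\mathbf t}=\max_i|g(t_i)|$. Then, for every $\theta>0$,*

$$\ln\mathcal N(G,\|\cdot\|_{\mathbf t},\theta)\le C\theta^{-\beta}\ln^2(e+N\theta^\beta).$$

*Proof.* We may assume $\theta<2$. Let $V$ be a nonempty set of vectors $(g(t_i))_i$, $g\in G$, contained in a box $\prod_i[z_i,z_i+3\vartheta]$ with $\vartheta\le1$. Give the $i$th coordinate of a vector the label $-$ if it is below $z_i+\vartheta$, the label $+$ if it is above $z_i+2\vartheta$, and no label otherwise. A set $J$ of indices is *shattered* if every pattern in $\{\pm\}^J$ occurs.

Suppose that $J$ is shattered. By Lemma 3.3 with $y=0$, there are signs $c_i$ such that $|\sum_{i\in J}c_ig(t_i)|\le C|J|^{1/2-1/(2p)}$ for all $g\in G$. Subtracting two vectors with labels $c$ and $-c$ gives $\vartheta|J|\le2C|J|^{1/2-1/(2p)}$. Thus, with a new constant, $|J|\le h\triangleq\lceil C\vartheta^{-\beta}\rceil$.

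For $V'\subseteq V$, let $s_i(V')$ count the subsets of $\{i,\dots,N\}$ shattered by $V'$. The empty set is counted exactly when $V'\ne\emptyset$. If $V'_\pm$ consists of the vectors of $V'$ with label $\pm$ at $i$, then

$$s_{i+1}(V'_+)+s_{i+1}(V'_-)\le s_i(V'),$$

because $V'$ shatters both $J$ and $J\cup\{i\}$ whenever $V'_+$ and $V'_-$ both shatter $J$.

Given a vector of $V$, start with $V'=V$ and examine $i=1,\dots,N$ in turn. Guess the sign $\sigma_i$ that maximizes $s_{i+1}(V'_{\sigma_i})$, taking $+$ in case of a tie. If the vector has label $-\sigma_i$, record $i$ and replace $V'$ by $V'_{-\sigma_i}$. Otherwise leave $V'$ unchanged.

The count $s_i(V')$ never increases, stays positive, and is at least halved at each record. Since $s_1(V)\le(e+eN/h)^h$, there are at most $h'=h\log_2(e+eN/h)$ records. The number of possible sets of records is therefore at most $(e+eN/h)^{h'}$.

The set of records determines all the guesses, so two vectors with the same records never have opposite labels at a coordinate. We have thus split $V$ into at most $\exp\big(C\vartheta^{-\beta}\ln^2(e+N\vartheta^\beta)\big)$ parts, each contained in a box of side $2\vartheta$.

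Start from $[-1,1]^N$ and repeat until the side is at most $\theta$. The values of $\vartheta$ used are of the form $(3/2)^j\vartheta_0$, $j\ge0$, with $\theta/3<\vartheta_0\le\theta/2$. The logarithm of the total number of parts is at most

$$C\theta^{-\beta}\ln^2(e+N\theta^\beta)\sum_{j\ge0}(1+j)^2(2/3)^{j\beta}. \qquad\square$$

## 4. Upper bounds for vector-valued functions

In our notation, the main result of Gnecco and Sanguineti reads as follows.

**Theorem 4.1** (see [4, Theorem 4.7]). *Let $X=T\subset\mathbb R^d$ be a compact domain, $K$ continuous, and $\mu$ absolutely continuous. Then, with an absolute constant $C$,*

$$E_{n,k}\le\frac C{\sqrt n}\max\big\{\mathcal R_n+\tau,\ 2\tau\sqrt{\ln k}\big\}.$$

In the proof given in [4], the sign attached to a node is the value there of a function fixed before sampling, and $\ln k$ comes from a union bound. We choose the signs after all the nodes are known. Define

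$$D(\mathbf t)\triangleq\sup_{g\in G}\Big(\int|g|\,d\mu-\frac1n\sum_{i=1}^n|g(t_i)|\Big),$$

$$r(\mathbf t)\triangleq\sup_{y\in[-1,1]^n}\ \min_{c\in\{\pm1\}^n}\ \sup_{x\in X}\Big|\frac1n\sum_{i=1}^n(c_i-y_i)K(x,t_i)\Big|.$$

The next lemma is the support-function description of zonoids (compare [13]), followed by rounding.

**Lemma 4.2.** *For all $u\in U$ and $\mathbf t\in T^n$, one has $e(u,\mathbf t)\le D(\mathbf t)+r(\mathbf t)$.*

*Proof.* The cube is compact and convex, $G$ is convex, and $\int gu\,d\mu-\frac1n\sum_iy_ig(t_i)$ is affine in each of $y$ and $g$. By the minimax theorem,

$$\min_{y\in[-1,1]^n}\sup_{g\in G}\Big(\int gu\,d\mu-\frac1n\sum_iy_ig(t_i)\Big)=\sup_{g\in G}\Big(\int gu\,d\mu-\frac1n\sum_i|g(t_i)|\Big)\le D(\mathbf t).$$

The supremum on the left equals $\sup_x|f_u(x)-\frac1n\sum_iy_iK(x,t_i)|$. Rounding a minimizer to signs adds at most $r(\mathbf t)$. □

**Theorem 4.3.** *For every bounded Borel kernel, every $\mu$, and every $n$, there are nodes $\mathbf t$ such that*

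$$e(u,\mathbf t)\le\frac{4\mathcal R_n}{\sqrt n}\quad\text{for all }u\in U.$$

*Proof.* Draw the nodes independently from $\mu$. Symmetrization and the one-sided contraction principle give

$$\mathbb ED(\mathbf t)\le\frac2n\mathbb E\sup_{g\in G}\sum_i\varepsilon_i|g(t_i)|\le\frac2n\mathbb E\sup_{g\in G}\sum_i\varepsilon_ig(t_i)=\frac{2\mathcal R_n}{\sqrt n}. \tag{4.1}$$

For fixed $\mathbf t$ and $y$, let $c_i,c_i'$ be independent signs with mean $y_i$. By Jensen's inequality, symmetry, and $|c_i-c_i'|\le2$,

$$\mathbb E\sup_x\Big|\sum_i(c_i-y_i)K(x,t_i)\Big|\le\mathbb E\sup_x\Big|\sum_i\varepsilon_i(c_i-c_i')K(x,t_i)\Big|\le2\,\mathbb E_\varepsilon\sup_x\Big|\sum_i\varepsilon_iK(x,t_i)\Big|.$$

The last expression does not involve $y$, so $\mathbb Er(\mathbf t)\le2\mathcal R_n/\sqrt n$. Choose $\mathbf t$ for which $D+r$ does not exceed its mean, and apply Lemma 4.2. □

To go below $n^{-1/2}$, we take a large sample and halve it repeatedly, keeping one point from each pair of a suitable pairing. The pairing is obtained by the reweighting method of [16].

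**Lemma 4.4.** *Let $K$ be of type $(p,q)$ with $\tau=1$. Any $2N$ points of $T$ can be arranged in pairs $(t_j,t_j')$ such that*

$$\sup_{g\in G}\frac1N\sum_{j=1}^N|g(t_j)-g(t_j')|\le CN^{-1/q}.$$

*Proof.* By convexity it suffices to treat $g=K(x,\cdot)$. Apply the first part of (2.1) with $\epsilon=1/N$ and $P$ uniform on the $2N$ points. It allows us to restrict $x$ to a set $X_0$ of at most $AN^p$ points, at the cost of $2/N$.

Give each $x\in X_0$ weight one. Suppose that $L$ points remain unpaired, and let $P'$ be the normalized weight on $X_0$. By the second part of (2.1) and the pigeonhole principle, two of the remaining points, $t_j$ and $t_j'$, satisfy

$$\int\Delta_j\,dP'\le(2A/L)^{1/q},\qquad\Delta_j(x)\triangleq\tfrac12|K(x,t_j)-K(x,t_j')|.$$

This is trivial if $L\le2A$, since $\Delta_j\le1$. Pair these two points, and multiply the weight of each $x$ by $1+\Delta_j(x)$, which is at least $2^{\Delta_j(x)}$.

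At the end, the total weight is at most $AN^p\exp(CN^{1-1/q})$, while the weight of $x$ is at least $2^{\sum_j\Delta_j(x)}$. Taking logarithms proves the claim. □

The key step is the following. Lemma 3.3 is of no use for the family $\{|g|:g\in G\}$, whose covering numbers need not be polynomial. We exploit instead the fact that its differences along the pairs are small in $\mathcal L_1$ and have controlled entropy in the sup norm.

**Proposition 4.5.** *Let $K$ be of type $(p,q)$ with $\tau=1$. From any $2N$ points of $T$ one can select $N$ so that, for every $g\in G$, the averages of $|g|$ over the selected points and over all $2N$ points differ by at most*

$$CN^{-\frac12-\frac1{q(p+1)}}.$$

*Proof.* Take the pairing of Lemma 4.4, and let $W\subseteq[-1,1]^N$ consist of the vectors

$$w_g(j)=\tfrac12\big(|g(t_j)|-|g(t_j')|\big),\qquad g\in G.$$

In this proof, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability on $\{1,\dots,N\}$. We have $0\in W$, and

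$$\|w\|_1\le\eta\triangleq CN^{-1/q}\quad\text{for all }w\in W. \tag{4.2}$$

Select $t_j$ if $\varepsilon_j=1$, and $t_j'$ otherwise. The difference of the two averages is then $\frac1N\sum_j\varepsilon_jw_g(j)$. We bound its expected supremum in three steps.

*Step 1: approximation outside a small set of coordinates.* Fix $\theta>0$ and $0<\alpha\le1$. Call two vectors *separated* if they differ by more than $\theta$ in at least $\alpha N$ coordinates. Consider $e^H\ge2$ pairwise separated vectors of $W$, and draw $L=\lceil2H/\alpha\rceil\le4H/\alpha$ coordinates independently and uniformly.

Since $\frac12e^{2H}e^{-\alpha L}<1$, there is an outcome in which every two of the vectors differ by more than $\theta$ at some drawn coordinate $j$. The corresponding functions of $G$ then differ by more than $\theta$ at $t_j$ or at $t_j'$. Lemma 3.4, applied to these $2L$ points, gives

$$H\theta^\beta\le C\ln^2(e+8H\theta^\beta/\alpha),\qquad\text{hence}\qquad H\le C\theta^{-\beta}\ln^2(e/\alpha). \tag{4.3}$$

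Take a maximal pairwise separated subset of $W$. Its size obeys (4.3), and each $w\in W$ can be assigned a representative in it from which $w$ is not separated.

*Step 2: partitions of small $\mathcal L_2$ diameter.* Fix $\theta>0$ and put $a_\theta=\min\{1,\eta/\theta\}$. Apply Step 1 with $\theta_l=2^l\theta$ and $\alpha_l=8^{-l}a_\theta$ for every $l\ge0$. There is only one representative once $\theta_l\ge2$. Partition $W$ according to the whole sequence of representatives. The logarithm of the number of parts is at most

$$C\sum_{l\ge0}\theta_l^{-\beta}\ln^2(e/\alpha_l)\le C\theta^{-\beta}\ln^2(e/a_\theta). \tag{4.4}$$

Let $z$ be the difference of two vectors in the same part. Then $\|z\|_1\le2\eta$ by (4.2), and $|z(j)|>2\theta_l$ for fewer than $2\alpha_lN$ indices $j$. Splitting the indices according to the size of $|z(j)|$, we get

$$\|z\|_2^2\le\min\{4\theta^2,4\theta\eta\}+\sum_{l\ge0}(4\theta_l)^2\,2\alpha_l=68\,\theta^2a_\theta. \tag{4.5}$$

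*Step 3: chaining.* Use these partitions for $\theta=2,1,\frac12,\dots$; the first of them is trivial. By (4.4) and (4.5),

$$\mathbb E\sup_{w\in W}\Big|\frac1N\sum_j\varepsilon_jw(j)\Big|\le\frac C{\sqrt N}\Big(\sum_{\theta\le\eta}\theta^{1-\beta/2}+\sum_{\theta>\eta}\eta^{1/2}\theta^{(1-\beta)/2}\ln\frac{e\theta}\eta\Big),$$

where the sums run over powers of two. The first sum is at most $C\eta^{1-\beta/2}$ because $\beta<2$. The second has the same bound because $\beta>1$. As $1-\beta/2=1/(p+1)$, some choice of signs has the required property. □

We come to the main upper bound.

**Theorem 4.6.** *Let $K$ be of type $(p,q)$ with constant $A$. There is $C=C(p,q,A)$ such that, for every $\mu$ and all $n,k\ge1$,*

$$E_{n,\infty}\le C\tau\,n^{-\frac12-\frac1{q(p+1)}}, \tag{4.6}$$

$$E_{n,k}\le\frac{C\tau}{\sqrt n}\min\Big\{\Big(\frac kn\Big)^{\frac1{2p}},\ n^{-\frac1{q(p+1)}}\Big\}. \tag{4.7}$$

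*Proof.* Assume $\tau=1$. By (2.1) and Dudley's bound, $\mathcal R_M\le C$ for all $M$. By Lemma 3.3, every $\mathbf t\in T^n$ satisfies

$$r(\mathbf t)\le Cn^{-\frac12-\frac1{2p}}. \tag{4.8}$$

Let $M=2^Jn$. By (4.1), there are $M$ points for which $D\le C/\sqrt M$. Applying Proposition 4.5 $J$ times, we reach $n$ nodes with

$$D(\mathbf t)\le\frac C{\sqrt M}+C\sum_{j\ge0}(2^jn)^{-\frac12-\frac1{q(p+1)}}.$$

Take $J$ large. Since $q(p+1)\ge2p$, Lemma 4.2 and (4.8) give (4.6), and with it the second bound in (4.7).

For the first bound in (4.7), fix $u_1,\dots,u_k$ and let $F=\{u_mK(x,\cdot):m\le k,\ x\in X\}$. Then $\mathcal N(F,\mathcal L_1(P),\epsilon)\le kA\epsilon^{-p}$ for every finitely supported $P$. By symmetrization and contraction, there are $M$ points whose averages approximate the integrals of all members of $F$ within $2k\mathcal R_M/\sqrt M$.

Given $2N$ points, pair them arbitrarily. The vectors $\big(\frac12(g(t_j)-g(t_j'))\big)_{j\le N}$, $g\in F$, satisfy the hypothesis of Lemma 3.3 with $B=kA$. The signs obtained for $y=0$ select one point of each pair, and change the average of each $g\in F$ by at most $Ck^{1/(2p)}N^{-1/2-1/(2p)}$. After $J$ halvings, with $J$ large, we obtain

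$$\max_{m\le k}\sup_x\Big|f_{u_m}(x)-\frac1n\sum_iu_m(t_i)K(x,t_i)\Big|\le Ck^{\frac1{2p}}n^{-\frac12-\frac1{2p}}.$$

It remains to round the coefficients $u_m(t_i)$ by (4.8), separately for each $m$. □

The VC dimension used in [2–4] is that of the level sets $\{t:K(x,t)>a\}$, with $x\in X$ and $a\in\mathbb R$. If it is at most $h$, the dual system has VC dimension less than $2^{h+1}$ [25].

**Corollary 4.7.** *Suppose that the level sets of $K$ have VC dimension at most $h$ and dual VC dimension at most $h^*$, where $h,h^*\ge2$. Then (4.6) and (4.7) hold with $p=h$, $q=h^*$, and $C=C(h,h^*)$.*

*Proof.* Let $K'((x,a),t)$ be $1$ if $K(x,t)>a$, and $-1$ otherwise. By Sauer's lemma and the packing lemma, $K'$ is of type $(h,h^*)$. Moreover $K(x,t)=\frac12\int_{-\tau}^\tau K'((x,a),t)\,da$. Hence, with the same nodes and signs, the error for $K$ is at most $\tau$ times the error for $K'$. □

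**Corollary 4.8.** *For the radial kernels of Proposition 3.1, every $\mu$, and all $n,k\ge1$,*

$$E_{n,k}\le C_d\,\tau\,\Phi_d(n,k),\qquad E_{n,\infty}\le C_d\,\tau\,n^{-\frac12-\frac1{d(d+1)}}.$$

*Proof.* Take $p=q=d$ in Theorem 4.6. □

*Remark 4.9.* For $d\ge2$, Corollary 4.8 covers the kernels of [4, Proposition 3.3], including Gaussians of any width and Bessel potentials of order greater than $d$. We have not tracked the dependence of $C_d$ on $d$, so in high dimension Theorem 4.3 may be the more useful estimate.

## 5. A matching lower bound for radial kernels

For $k=1$, the exponent in (1.1) is the one in Alexander's lower bound for half-spaces [26]. We now show that (1.1) is optimal for every $k$.

**Theorem 5.1.** *Let $d\ge2$, and let $X=T$ be the closed ball of radius $2$ centered at the origin of $\mathbb R^d$. There is $c_d>0$ with the following property. For all $n,k\ge1$, there are $\rho\in(0,1)$ and an absolutely continuous probability measure $\mu$ such that*

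$$E_{n,k}\ge c_d\,\Phi_d(n,k)$$

*for every kernel $K(x,t)=\psi(\|x-t\|)$ with $\psi$ nonincreasing, $\psi=1$ on $[0,1-\rho]$, and $\psi=0$ on $(1,\infty)$. The bound remains true if the coefficients may range over $[-1,1]$.*

In particular, the order (1.1) is attained by continuous kernels, as required in [4]. It is also attained, for all $n$ and $k$, by the single kernel $\mathbf 1_{\{\|x-t\|\le1\}}$.

*Proof.* The functions $u_m$ will be square waves, and $\mu$ will be concentrated near a grid. We shall see that a small error forces most nodes to lie near the grid and most coefficients to follow the waves. A volume estimate then shows that no distribution of the nodes suits all the waves.

Put

$$k_*=\min\{k,n^{\frac{d-1}{d+1}}\},\qquad\ell=\lfloor k_*^{1/d}\rfloor,\qquad\kappa=\ell^d\le k,\qquad s=\lceil2n^{1/d}/\ell\rceil.$$

Since $s\ge n^{1/d}/\ell\ge n^{2/(d(d+1))}$, we have

$$2\le s\le3n^{1/d}/\ell,\qquad s\ell\le s^{(d+1)/2},\qquad N\triangleq\kappa(s^d-1)\ge n. \tag{5.1}$$

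Let $Y=\{0,\dots,s-1\}^d$, $Y'=Y\setminus\{0\}$, and $Z=\{0,\dots,\ell-1\}^d$. The points

$$v_{y,z}=\frac1s\Big(y+\frac z{2\ell}\Big),\qquad y\in Y,\ z\in Z,$$

form a product grid $\Gamma^d\subset[0,1)^d$. We work in a variable $v\in\mathbb R^d$, which will be rescaled to $t$ in Step 4.

*Step 1: the components.* For phases $\phi_\xi$, $\xi\in Z$, consider the $\kappa\times\kappa$ matrix

$$H_{\xi z}=\operatorname{sgn}\cos2\pi\big(\langle\xi,z\rangle/\ell-\phi_\xi\big).$$

We have $\int_0^1H_{\xi z}e^{2\pi i\phi_\xi}d\phi_\xi=\frac2\pi e^{2\pi i\langle\xi,z\rangle/\ell}$. The determinant is linear in each row, and the Fourier matrix has orthogonal rows of length $\sqrt\kappa$. Therefore

$$\Big|\int_{[0,1]^Z}\det H\ \prod_\xi e^{2\pi i\phi_\xi}\,d\phi\Big|=(2\sqrt\kappa/\pi)^\kappa.$$

So we can fix the phases in such a way that no entry vanishes and

$$|\det H|\ge(2\sqrt\kappa/\pi)^\kappa. \tag{5.2}$$

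Adding $1/2$ to $\phi_0$ if necessary, we also have $H_{0z}=1$ for all $z$.

Let $u_\xi(v)$ be the truncation to $[-1,1]$ of $\Lambda\cos2\pi(2s\langle\xi,v\rangle-\phi_\xi)$. Choose $\Lambda$ large, and then $0<r_0\le1/(8s\ell)$ small, so that $u_0\equiv1$ and $u_\xi=H_{\xi z}$ on each of the disjoint cubes

$$Q_{y,z}=v_{y,z}+[-r_0,r_0]^d.$$

Since $\kappa\le k$, it suffices to bound from below the error for these $\kappa$ functions.

*Step 2: the measure.* On $\mathbb R^{Y'\times Z}=\mathbb R^N$, define the norm

$$\|a\|_H=\sum_{y\in Y'}\sum_{\xi\in Z}\Big|\sum_{z\in Z}H_{\xi z}a_{y,z}\Big|.$$

By (5.2), a ball of radius $\Delta$ in this norm has volume

$$\frac{(2\Delta)^N}{N!\,|\det H|^{|Y'|}}\le\frac{(\pi\Delta/\sqrt\kappa)^N}{N!}.$$

The simplex $\{w\ge0:\sum w_{y,z}\le1\}$ has volume $1/N!$. It contains $\binom{N+n}n\le4^N$ points of the form $(n_{y,z}/n)$ with integers $n_{y,z}$. Since $4\pi<13$, the balls of radius $\sqrt\kappa/13$ around these points do not cover it. Fix a point $w$ of the simplex outside all these balls.

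Consequently, for every array of nonnegative integers $(n_{y,z})$ with sum at most $n$, there are $\xi\in Z$ and $\sigma\in\{\pm1\}^{Y'}$ such that

$$\sum_{y\in Y'}\sigma_y\sum_{z\in Z}H_{\xi z}\Big(w_{y,z}-\frac{n_{y,z}}n\Big)\ge\frac1{13\sqrt\kappa}. \tag{5.3}$$

For $y\in Y'$ and $z\in Z$, let $\mu$ spread the mass $w_{y,z}$ uniformly over $v_{y,z}+[-r_0/2,r_0/2]^d$. The remaining mass is spread in the same way around $v_{0,0}$.

*Step 3: test functions.* Put $Q=[-1,2]^d$ and $R=2\sqrt d+1$. We say that $g$ has *cost at most $B$* if, on $Q$,

$$g(v)=\int_{S^{d-1}}\gamma_\omega(\langle\omega,v\rangle)\,d\nu(\omega),\qquad\int\Big(|\gamma_\omega(-R)|+\int_{-R}^R|\gamma_\omega'|\Big)d\nu(\omega)\le B,$$

where $\nu$ is a finite positive measure and the profiles $\gamma_\omega$ are uniformly Lipschitz. We use finitely many test functions, of three kinds, all bounded by one in absolute value.

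(a) The functions $u_\xi$. Each has a single profile with $O(s\ell)$ oscillations on $[-R,R]$, so its cost is at most $Cs\ell$.

(b) The function $\chi(v)=\frac1d\sum_j\gamma(v_j)$. Here $\gamma$ equals $1$ within distance $r_0/2$ of $\Gamma$, vanishes at distance at least $r_0$, and is linear in between. Its cost is at most $Cs\ell$. It equals $1$ on the support of $\mu$, and $0\le\chi\le1-1/d$ outside $\bigcup Q_{y,z}$.

(c) The functions $b_\sigma(v)=\sum_{y\in Y'}\sigma_y\varphi(sv-y)$, for $\sigma\in\{\pm1\}^{Y'}$. Here $\varphi$ is a fixed smooth function with values in $[0,1]$, supported in $(-\frac14,\frac34)^d$ and equal to $1$ on $[-\frac18,\frac58]^d$. Thus $b_\sigma=\sigma_y$ on $Q_{y,z}$ for $y\in Y'$, and $b_\sigma=0$ on $Q_{0,z}$.

We estimate the cost of $b=b_\sigma$ by the Radon transform argument used, for example, in [27]. Fourier inversion in polar coordinates gives the required representation, with $\nu$ the surface measure and

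$$\gamma_\omega(a)=(2\pi)^{-d/2}\operatorname{Re}\int_0^\infty\widehat b(\varrho\omega)e^{i\varrho a}\varrho^{d-1}d\varrho.$$

The summands of $b$ have disjoint supports in $Q$, so its derivatives of order $j\le d+1$ have $\mathcal L_2$ norm at most $Cs^j$. Plancherel's theorem, in one and in $d$ variables, yields

$$\int_{S^{d-1}}\int_{\mathbb R}\big(\gamma_\omega^2+\gamma_\omega'^2\big)\,da\,d\nu\le C\int_{\mathbb R^d}|\widehat b(\zeta)|^2\|\zeta\|^{d-1}(1+\|\zeta\|^2)\,d\zeta\le Cs^{d+1}.$$

By the Cauchy–Schwarz inequality, $b$ has cost at most $Cs^{(d+1)/2}$. In view of (5.1), all the test functions have cost at most

$$B\triangleq Cs^{(d+1)/2}.$$

*Step 4: from half-spaces to the kernel.* For a small $\delta>0$, set $t=\delta^2v$ and $\rho=\delta^3/2$, and transport $\mu$ and the $u_\xi$ to $T$ by this change of variable. For $\omega\in S^{d-1}$ and $|a|\le R$, let

$$h_{\omega,a}(v)=K\big((1+\delta^2a)\omega,\ \delta^2v\big)\in[0,1].$$

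The distance between the two arguments is at least $1+\delta^2(a-\langle\omega,v\rangle)$. If $v\in Q$ and $\langle\omega,v\rangle\ge a+\delta$, then for small $\delta$ its square is at most $(1-\delta^3)^2+\delta^4R^2\le(1-\rho)^2$. Hence

$$h_{\omega,a}(v)=0\ \text{ if }\langle\omega,v\rangle<a,\qquad h_{\omega,a}(v)=1\ \text{ if }v\in Q\text{ and }\langle\omega,v\rangle\ge a+\delta. \tag{5.4}$$

For a test function $g$, define

$$\widetilde g=\int\Big(\gamma_\omega(-R)\,h_{\omega,-R}+\int_{-R}^R\gamma_\omega'(a)\,h_{\omega,a}\,da\Big)d\nu(\omega).$$

Then $|\widetilde g|\le B$ everywhere. By (5.4) and the Lipschitz condition, $|\widetilde g-g|\le\eta$ on $Q$ for all the test functions, where $\eta\to0$ as $\delta\to0$, uniformly in $\psi$. Fix $\delta$ so small that $2(d+2)\eta\le1/(26\sqrt\kappa)$.

*Step 5: conclusion.* Suppose that nodes $t_i=\delta^2v_i$ and coefficients $c_{\xi,i}\in[-1,1]$ give error at most $\epsilon$ for every component. Then, for all $\xi$, $\omega$, and $a$,

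$$\Big|\int h_{\omega,a}u_\xi\,d\mu-\frac1n\sum_ic_{\xi,i}h_{\omega,a}(v_i)\Big|\le\epsilon. \tag{5.5}$$

Let $e_1,\dots,e_d$ be the coordinate vectors. The average of the $2d$ functions $h_{e_j,-1}$ and $h_{-e_j,-2}$ equals $1$ on the support of $\mu$, and is at most $1-1/(2d)$ outside $Q$. So (5.5) with $\xi=0$ shows that at most $2d\epsilon n$ of the $v_i$ lie outside $Q$.

Integrating (5.5) gives the bound $B\epsilon$ for $\widetilde g$. Discarding the nodes outside $Q$ and replacing $\widetilde g$ by $g$, we obtain, for every test function $g$ and every $\xi$,

$$\Big|\int gu_\xi\,d\mu-\frac1n\sum_{v_i\in Q}c_{\xi,i}g(v_i)\Big|\le\epsilon'\triangleq(2d+1)B\epsilon+2\eta. \tag{5.6}$$

Let $I$ be the set of indices $i$ with $v_i\in\bigcup Q_{y,z}$, and let $n_{y,z}$ count the nodes in $Q_{y,z}$. Taking $g=\chi$ and $\xi=0$ in (5.6), we get

$$(n-|I|)/n\le d\epsilon'. \tag{5.7}$$

Next take $g=u_\xi$. Since $\int u_\xi^2\,d\mu=1$ and $|u_\xi(v_i)|=1$ for $i\in I$,

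$$\frac1n\sum_{i\in I}|c_{\xi,i}-u_\xi(v_i)|=\frac1n\sum_{i\in I}\big(1-c_{\xi,i}u_\xi(v_i)\big)\le\epsilon'. \tag{5.8}$$

Finally, take $g=b_\sigma$, with $\xi$ and $\sigma$ given by (5.3) for the counts $n_{y,z}$. By (5.6)–(5.8),

$$\frac1{13\sqrt\kappa}\le\int b_\sigma u_\xi\,d\mu-\frac1n\sum_{i\in I}b_\sigma(v_i)u_\xi(v_i)\le(d+2)\epsilon'.$$

The choice of $\delta$ and (5.1) now give, with positive constants depending only on $d$,

$$\epsilon\ge c\,s^{-\frac{d+1}2}\ell^{-\frac d2}\ge c'\,n^{-\frac{d+1}{2d}}\ell^{\frac12}\ge c_d\,n^{-\frac12-\frac1{2d}}k_*^{\frac1{2d}}=c_d\,\Phi_d(n,k). \qquad\square$$

*Remark 5.2.* Theorem 5.1 concerns the worst case over measures and radial profiles, for the scheme of [4]. It gives no lower bound for a prescribed smooth kernel, nor for unrestricted real coefficients. Optimality of Theorem 4.6 is asserted only for $p=q=d$.

## 6. Comparison of the approximation schemes

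Fix $d\ge2$ and a continuous kernel as in Proposition 3.1. Suppose that each of $k$ components must be approximated within $\epsilon\tau\|\lambda\|_1$, where $0<\epsilon<1$. Each node accounts for $d$ real parameters. Up to factors depending on $d$, the following numbers of nodes suffice:

(i) $(1+\ln k)\,\epsilon^{-2}$, with shared nodes, by Theorem 4.1;

(ii) $k\,\epsilon^{-2d/(d+1)}$, when each component is approximated separately at the optimal scalar rate;

(iii) $\min\big\{k^{1/(d+1)}\epsilon^{-2d/(d+1)},\ \epsilon^{-2+4/(d^2+d+2)}\big\}$, with shared nodes, by Corollary 4.8.

The third quantity never exceeds the other two, and by Theorem 5.1 its order cannot be reduced in the worst case. For $d=2$, for instance, $(1+\ln k)\epsilon^{-2}$ is replaced by $\min\{k^{1/3}\epsilon^{-4/3},\epsilon^{-3/2}\}$.

## 7. Application to policies in $N$-stage optimization

In the dynamic optimization problems discussed in [4], one approximates optimal policy functions $\mathbf g_0^o,\dots,\mathbf g_{N-1}^o:X\to X$, where $X\subset\mathbb R^d$. Assume that their components can be written as

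$$g_{j,m}^o(x)=\int_XK(x,t)\lambda_{j,m}(t)\,dt,\qquad|\lambda_{j,m}|\le\lambda,$$

with $K$ as in Proposition 3.1 and one majorant $0\ne\lambda\in\mathcal L_1(X)$ for all stages. Whether such a representation holds depends on the problem.

By Corollary 4.8, there are nodes $t_1,\dots,t_n$, depending only on $K$, $\lambda$, and $n$, and signs $c_{j,m,i}$ such that

$$\max_{j,m}\ \sup_{x\in X}\Big|g_{j,m}^o(x)-\frac{\|\lambda\|_1}n\sum_{i=1}^nc_{j,m,i}K(x,t_i)\Big|\le C_d\,\tau\|\lambda\|_1\,n^{-\frac12-\frac1{d(d+1)}}.$$

The horizon $N$ enters only through the majorant. The real parameters can therefore be fixed before any policy is computed, and each further stage adds only $nd$ binary parameters.
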